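\documentclass{article}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{supplemma}{Lemma}
\renewcommand{\thesupplemma}{S\arabic{supplemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{\Large Resolution limits of MMD-based changepoint estimation in functional data: radial kernels and the number of bandwidths}}
\author{Claude}
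\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CCD} showed that their algorithm DESC-S, which is based on the maximum mean discrepancy (MMD), recovers fixed distributional changes in functional data with any bounded characteristic kernel. We determine how small the changes may become when the kernel is radial. The curves are independent, the breakfractions are fixed, a Sobolev norm of order $s>0$ has a bounded moment of order $p\ge2$, and changes are measured in the Wasserstein distance. For every continuous radial positive definite kernel, we bound the Wasserstein distance in terms of the MMD and construct distributions showing that the bound is sharp up to constants. With a Gaussian kernel of fixed bandwidth, the smallest change that DESC-S is guaranteed to locate from $n$ curves has order $(\log n)^{-s/(2s+2)}$, and the median heuristic does no better. The best order for any algorithm is $(\log n)^{-s}$. No bounded number of bandwidths chosen in advance closes this gap, even if $s$ and $p$ are known. The best non-random mixture of $m$ Gaussian kernels with bandwidths $o(\sqrt n)$ has the exact order $(\log n)^{-s(1-q^{-m})}$, where $q=1+(p-1)(1+1/s)$. For such mixtures, $\log\log\log n/\log q-O(1)$ bandwidths are therefore necessary and sufficient to attain the optimal order.
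\end{abstract}

\section{Introduction}\label{sec:intro}
The distribution of a sequence of curves can change in many ways that leave its mean function unaltered. Methods that respond to every kind of change are thus attractive when little is known about the data. Their usual justification is a consistency theorem in which the distributions stay fixed while the sample grows. Such a theorem does not say how large a change must be in order to be found, and it cannot distinguish between two consistent methods.

For functional data, changes in the mean have been studied by \citet{BGHK} and \citet{ARS}, among many others. General changes can be handled through the energy distance \citep{MJ,BHT} or through kernel embeddings and the associated Maximum Mean Discrepancy (MMD) \citep{Gretton,ACH}. \citet{GA} obtained localization rates for kernel segmentation, with the size of a change measured by the MMD itself. \citet{CCD} proposed three MMD-based algorithms, DESC-U, DESC-S and DESC-SS. They proved that the supervised algorithm DESC-S returns only true changepoints when it is asked for too few, and all the true changepoints when it is asked for too many. They call this property faithfulness. Their theory allows any bounded characteristic kernel, with the Gaussian and the Laplace kernels as examples, and their implementation uses the Gaussian kernel with the median heuristic.

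To make such results uniform, one needs a lower bound for the MMD in terms of a distance that does not involve the kernel. In finite dimension, bounds of this type are given by \citet{VG} and \citet{MD}, and \citet{Peg} obtains sharp inverse bounds for certain families of kernels. Also in finite dimension, a Gaussian kernel with one well-chosen bandwidth gives a minimax optimal test against smooth alternatives \citep{LY}, and several bandwidths are combined in order to adapt to unknown smoothness \citep{Schrab}. On an infinite-dimensional Hilbert space, \citet{WD} and \citet{ZGD} proved that Gaussian and other radial kernels are characteristic, which is a qualitative statement. The closest quantitative work in that setting is by \citet{Lei}. For the moment class that we use, with $s>1/2$, he showed that the worst-case Wasserstein error of the empirical measure has order $(\log n)^{-s}$.

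In this paper, we find the smallest Wasserstein size of a change down to which DESC-S remains faithful, and call it the resolution. We assume throughout that the curves are independent, that the breakfractions are fixed, and that a Sobolev norm of order $s>0$ has a bounded moment of order $p\ge 2$. Our contributions are the following.\\
1. We construct pairs of distributions that are separated in the Wasserstein distance, but whose Gaussian MMD is exponentially small for every bandwidth outside an explicit window (Lemma \ref{lem:window}).\\
2. We show that these pairs are the only obstruction. The worst-case Wasserstein distance compatible with a given MMD is determined, up to constants and for every continuous radial kernel, by the weight that the kernel gives to the windows (Theorem \ref{thm:modulus}).\\
3. We turn this into matching bounds for DESC-S. Above the resolution it is faithful (Theorem \ref{thm:upper}). Below it, under a mild condition that excludes nearly constant kernels, it can miss a single change for every fixed number of requested changepoints (Theorem \ref{thm:fail}). Among fixed radial kernels, the Gaussian kernel has the worst resolution and the Laplace kernel has the best.\\
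4. We find the exact resolution of the best non-random mixture of $m$ Gaussian kernels with bandwidths $o(\sqrt n)$, uniformly in $m$ (Theorem \ref{thm:m}). In contrast with the finite-dimensional results above, the number of bandwidths must diverge even when the smoothness is known.

Several ingredients of the proofs are borrowed. Distributions whose characteristic functions agree near the origin are standard in deconvolution \citep{Fan}, and the link between linear codes and limited independence is classical \citep{MS}. Logarithmic approximation rates for Gaussian kernels appear in \citet{SZ}, and band-limited smoothing is used with these kernels by \citet{VZ}. Splitting an unbounded space into shells follows \citet{FG} and \citet{Lei}. The main new tool is a cutoff function built from Poisson probabilities, which lets different bandwidths act on different shells in infinite dimension (Lemma \ref{lem:cutoff}).

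Section \ref{sec:oracle} contains the population analysis. Section \ref{sec:amoc} gives the lower bounds, for which one changepoint is enough, and Section \ref{sec:mcp} gives the upper bound for multiple changepoints. Section \ref{sec:m} treats the number of bandwidths, and Section \ref{sec:conc} discusses the scope of the results. All proofs are in the Supplementary Material.

\section{An Oracle Analysis of Radial Kernels}\label{sec:oracle}
Let $\cH$ be a real separable Hilbert space with an orthonormal basis $\phi_1,\phi_2,\ldots$, and write $x_j=\langle x,\phi_j\rangle$. Fix $s>0$ and $2\le p<\infty$, and define
\[
\|x\|_s^2=\sum_{j\ge1}j^{2s}x_j^2,\qquad \cP=\Big\{P:\int\|x\|_s^p\,dP(x)\le1\Big\},\qquad q=1+(p-1)(1+1/s).
\]
For the Fourier basis of $L^2[0,1]$, $\|\cdot\|_s$ is a Sobolev norm. The size of a change from $P$ to $Q$ is measured by the Wasserstein distance
\[
W(P,Q)=\inf_{X\sim P,\,Y\sim Q}\E\|X-Y\|=\sup\Big\{\int f\,d(P-Q): f\text{ is $1$-Lipschitz}\Big\}.
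\]
The letters $c$ and $C$ denote positive constants that depend only on $(s,p)$ and may change between appearances.

Let $k_h(x,y)=\exp\{-\|x-y\|^2/(2h^2)\}$ be the Gaussian kernel with bandwidth $h$, and let $d_h(P,Q)=\iint k_h\,d(P-Q)\,d(P-Q)$ be its squared MMD. For a probability measure $\mu$ on $(0,\infty)$, put
\[
k_\mu=\int k_h\,d\mu(h),\qquad d_\mu(P,Q)=\int d_h(P,Q)\,d\mu(h).
\]
By the theorem of \citet{Sch}, every non-constant positive definite kernel on $\cH$ that is a continuous function of $\|x-y\|$ equals some $k_\mu$ after subtracting a constant and rescaling. Neither operation affects DESC-S, so we call the $k_\mu$ the radial kernels.

Let $L\ge1$. We regard an MMD that is exponentially small in $L$ as negligible, and later $L$ will be a multiple of $\log n$. For $\eps>0$ and $R\ge1$, define the \emph{window}
\begin{equation}\label{eq:window}
I_{L,\eps}(R)=\Big[\,R\,L^{-s-1/2},\ \ R\sqrt L\,(\eps R^{p-1})^{1+1/s}\Big],
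\end{equation}
which is empty if the endpoints are in the wrong order. The following lemma provides the basic example.

\begin{lemma}\label{lem:window}
Let $L\ge1$, $\eps\ge L^{-s}/2$, $R\ge1$ and $\eps R^{p-1}\le1$. There exist $P,Q\in\cP$ such that
\[
W(P,Q)\ge c\,\eps\qquad\text{and}\qquad d_h(P,Q)\le4e^{-L}\quad\text{for every }h\notin I_{L,\eps}(R).
\]
\end{lemma}

In this example, the change affects a fraction of order $R^{-p}$ of the curves, and these have amplitude of order $R$. Bandwidths above the window smooth the change away. Bandwidths below the window treat almost any two of the affected curves as unrelated, whether or not they come from the same distribution. Both endpoints move with $R$, so a bandwidth that suits frequent small curves can be unsuitable for rare large ones.

This suggests that a kernel should give some weight to every window. Define
\begin{equation}\label{eq:Psi}
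\Psi_\mu(L)=\inf\Big\{\eps>0:\ \mu\big(I_{L,\eps}(R)\big)\ge e^{-L}\ \text{ for all }R\ge1\text{ with }\eps R^{p-1}\le1\Big\}.
\end{equation}
The condition in \eqref{eq:Psi} becomes weaker as $\eps$ grows. It is vacuous for $\eps>1$, and it fails for $\eps<L^{-s}$ because $I_{L,\eps}(1)$ is then empty. Hence $L^{-s}\le\Psi_\mu(L)\le1$.

\begin{theorem}\label{thm:modulus}
For every radial kernel $k_\mu$ and every $L\ge1$, the following hold.\\
(a) For all $P,Q\in\cP$,
\[
W(P,Q)\le C\,\Psi_\mu(L)+e^{CL}\sqrt{d_\mu(P,Q)}.
\]
(b) There exist $P,Q\in\cP$ with $W(P,Q)\ge c\,\Psi_\mu(L)$ and $d_\mu(P,Q)\le8e^{-L}$.
\end{theorem}

The constants do not depend on the kernel. Thus, for all $L\ge C$ and all $\mu$,
\[
c\,\Psi_\mu(2L)\ \le\ \sup\big\{W(P,Q):P,Q\in\cP,\ d_\mu(P,Q)\le e^{-L}\big\}\ \le\ C\,\Psi_\mu(cL).
\]
This is the sense in which the bound is sharp up to constants. It reduces an extremal problem over distributions on $\cH$ to a problem about intervals on the line, which is solved in the next lemma for the cases of main interest.

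\begin{lemma}\label{lem:values}
(a) If $\mu$ is supported on at most $m$ points, then $\Psi_\mu(L)\ge L^{-s(1-q^{-m})}$. If $m\le e^L$, equality holds when $\mu$ gives weight $1/m$ to each of
\begin{equation}\label{eq:besth}
h_i=L^{-s-1/2}\,\theta^{(q^i-1)/(p-1)},\quad i=1,\ldots,m,\qquad\text{where }\theta=L^{s/q^m}.
\end{equation}
(b) For every fixed $\mu$, $\Psi_\mu(L)=O(L^{-s/(2s+2)})$ as $L\to\infty$. The exact order of $\Psi_\mu(L)$ is $L^{-s/(2s+2)}$ for a Gaussian kernel, $L^{-s/(s+1)}$ for the inverse quadratic kernel $(1+\|x-y\|^2/2)^{-1}$, and $L^{-s}$ for a Laplace kernel $e^{-\|x-y\|/b}$ with $b>0$.
\end{lemma}

\section{Lower Bounds: Single Changepoint Setup}\label{sec:amoc}
We first recall Algorithm DESC-S of \citet{CCD}. Let $Z_1,\ldots,Z_n$ be independent observations in $\cH$. For integers $0\le a<t<b\le n$, put
\[
\rho_{a,b}(t)=\frac{(t-a)(b-t)}{(b-a)^2}\,d_\mu\big(\widehat P_{(a,t]},\widehat P_{(t,b]}\big),
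\]
where $\widehat P_{(a,t]}$ is the empirical distribution of $Z_{a+1},\ldots,Z_t$. Call $t$ admissible for the segment $(a,b]$ if $\delta_n\le(t-a)/(b-a)\le1-\delta_n$. The algorithm starts from the segment $(0,n]$. At each step it maximizes $\rho_{a,b}(t)$ over all current segments and their admissible points, and cuts at a maximizer. This is the net effect of its splitting and merging steps. We write $\widehat\tau_1,\widehat\tau_2,\ldots$ for the cuts in the order in which they are made. When $K$ changepoints are requested, the estimated breakfractions are $\widehat\gamma_i=\widehat\tau_i/n$ for $i\le K$.

The mixing measure $\mu=\mu_n$ may depend on $n$. It is non-random, except where we discuss the median heuristic. The first assumption below is that of \citet{CCD}.

\begin{assumption}\label{as:delta}
The boundary parameter satisfies $0<\delta_n\to0$ and $n\delta_n\to\infty$.
\end{assumption}

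\begin{assumption}\label{as:flat}
The kernels satisfy $n\{1-k_{\mu_n}(0,\phi_1)\}\to\infty$.
\end{assumption}

Assumption \ref{as:flat} holds for every fixed radial kernel, and whenever the largest bandwidth in the support of $\mu_n$ is $o(\sqrt n)$. In this section, $Z_i\sim F_1$ for $i\le\lfloor n\gamma\rfloor$ and $Z_i\sim F_2$ otherwise, where $F_1$ and $F_2$ may depend on $n$.

\begin{theorem}\label{thm:fail}
Let Assumption \ref{as:delta} hold.\\
(a) Under Assumption \ref{as:flat}, there exist $F_1,F_2\in\cP$ with $W(F_1,F_2)\ge c\,\Psi_{\mu_n}(2\log n)$ such that, for every fixed $\gamma\in(0,1)$ and every fixed $K\ge1$,
\begin{equation}\label{eq:fail}
\max_{1\le i\le K}\ \min\{\widehat\gamma_i,\,1-\widehat\gamma_i\}\longrightarrow0\quad\text{in probability.}
\end{equation}
(b) Suppose that the kernel is Gaussian and its bandwidth is the median of the $\binom n2$ pairwise distances. Then there exist $F_1,F_2\in\cP$ with $W(F_1,F_2)\ge c(\log n)^{-s/(2s+2)}$ for which \eqref{eq:fail} holds for every fixed $\gamma$ and $K$.
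\end{theorem}

Theorem \ref{thm:fail} says that all the estimates move to the ends of the sample, so overspecifying the number of changepoints does not help. Algorithm DESC-SS with a fixed upper bound only deletes points from the output of DESC-S, and therefore it misses the change as well.

For comparison, we record a lower bound for all procedures. Its proof is a standard birthday argument, and the rate is the one suggested by \citet{Lei}.

\begin{theorem}\label{thm:all}
For every $n\ge3$ and every estimator $\widehat\gamma$, there exist $\gamma\in\{1/3,2/3\}$ and $F_1,F_2\in\cP$ with $W(F_1,F_2)\ge c(\log n)^{-s}$ such that $\PP(|\widehat\gamma-\gamma|\ge1/6)\ge1/2-1/n$.
\end{theorem}

\section{Upper Bounds: Multiple Changepoint Setup}\label{sec:mcp}
Let $K_0\ge1$ and $0=\gamma^{(0)}<\gamma^{(1)}<\cdots<\gamma^{(K_0+1)}=1$ be fixed. Put $\tau_j=\lfloor n\gamma^{(j)}\rfloor$, and let $Z_i\sim F_j$ for $\tau_{j-1}<i\le\tau_j$. The following definition is a uniform version, in probability, of the conclusions of Theorem 5.2 of \citet{CCD}.

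\begin{definition}\label{def:res}
An algorithm is \emph{faithful at resolution} $\eps_n$ if the following hold for all fixed $K$, $K_0$ and breakfractions, and for all $F_1,\ldots,F_{K_0+1}\in\cP$, possibly depending on $n$, with $\min_jW(F_j,F_{j+1})\ge\eps_n$ for large $n$.\\
(i) If $K\le K_0$, then $\max_{i\le K}\min_{1\le j\le K_0}|\widehat\gamma_i-\gamma^{(j)}|\to0$ in probability.\\
(ii) If $K\ge K_0$, then $\max_{1\le j\le K_0}\min_{i\le K}|\widehat\gamma_i-\gamma^{(j)}|\to0$ in probability.
\end{definition}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:delta} hold. There exists $n_0$, depending only on $s$, $p$, the breakfractions and $(\delta_n)$, with the following property. Let $n\ge n_0$, let $k_\mu$ be any radial kernel, and let $F_1,\ldots,F_{K_0+1}\in\cP$ satisfy
\[
\min_{1\le j\le K_0}W(F_j,F_{j+1})\ge C\,\Psi_\mu(c\log n).
\]
Then, with probability at least $1-2\exp(-n^{1/5}/8)$, the estimates $\widehat\gamma_1,\ldots,\widehat\gamma_{K_0}$ lie within $n^{-1/12}$ of $\gamma^{(1)},\ldots,\gamma^{(K_0)}$, taken in some order. In particular, DESC-S is faithful at resolution $C\Psi_{\mu_n}(c\log n)$.
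\end{theorem}

The exceptional probabilities are summable, so the convergence is also almost sure. We have not optimized the exponent $1/12$.

Theorems \ref{thm:fail} and \ref{thm:upper} together with Lemma \ref{lem:values}(b) give the exact order of the resolution for the three fixed kernels in Table \ref{tab:rates}. No fixed radial kernel has a worse order than the Gaussian kernel. By Theorem \ref{thm:all}, no algorithm has a better order than DESC-S with the Laplace kernel.

\section{Choice of Kernel: The Number of Bandwidths}\label{sec:m}
The Laplace kernel mixes a continuum of Gaussian bandwidths. We now ask how many are needed by a user who knows $s$, $p$ and $n$. An \emph{$m$-bandwidth kernel} is a kernel $k_\mu$ for which $\mu$ is non-random and supported on at most $m$ points.

\begin{theorem}\label{thm:m}
Let Assumption \ref{as:delta} hold, let $m=m_n\ge1$ be any sequence of integers, and put
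\[
\eps_{n,m}=(\log n)^{-s(1-q^{-m})}.
\]
(a) There are $m$-bandwidth kernels, with all bandwidths at most $1$, for which DESC-S is faithful at resolution $C\eps_{n,m}$.\\
(b) For every sequence of $m$-bandwidth kernels satisfying Assumption \ref{as:flat}, DESC-S is not faithful at resolution $c\,\eps_{n,m}$.\\
(c) DESC-S is faithful at a resolution of the optimal order $(\log n)^{-s}$ for some sequence of $m$-bandwidth kernels satisfying Assumption \ref{as:flat} if and only if
\[
m_n\ge\frac{\log\log\log n}{\log q}-O(1).
\]
\end{theorem}

Each additional bandwidth divides the loss in the exponent by $q$. For $s=1$ and $p=2$, the best exponents with one, two and three bandwidths are $2/3$, $8/9$ and $26/27$. In the same case, locating every change of size $\eps$ requires $\log n$ to be of order $\eps^{-4}$ with a fixed Gaussian kernel and $\eps^{-3/2}$ with the best single bandwidth, while the optimal order is $\eps^{-1}$.

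\begin{table}[h]
\centering
\caption{The resolution has exact order $(\log n)^{-\alpha}$. The first four rows refer to DESC-S.}\label{tab:rates}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcc@{}}
\hline
\textbf{Kernel or method}&$\alpha$&$\alpha$ for $s=1$, $p=2$\\
\hline
Gaussian, fixed bandwidth&$s/(2s+2)$&$1/4$\\
Inverse quadratic&$s/(s+1)$&$1/2$\\
Best $m$-bandwidth kernel under Assumption \ref{as:flat}&$s(1-q^{-m})$&$1-3^{-m}$\\
Laplace, fixed scale&$s$&$1$\\
Best algorithm&$s$&$1$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The need for several bandwidths comes from the windows with large $R$, that is, from rare curves of large amplitude. Accordingly, the exponent for $m=1$ tends to $s$ as $p\to\infty$. The loss of a fixed Gaussian kernel already comes from the window with $R=1$, and its exponent is the same for every $p$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}
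The faithfulness theorem of \citet{CCD} extends to changes that shrink with $n$. For radial kernels, the function $\Psi_\mu$ describes how far it extends over the class $\cP$. The Gaussian and the Laplace kernels, which are interchangeable for fixed changes, lie at opposite ends of the possible range.

These are worst-case statements. The distributions in Lemma \ref{lem:window} are built for the purpose, and much smaller changes can be located within narrower models. Apart from the median heuristic, we have not treated bandwidths selected from the data, and Theorem \ref{thm:m}(b) does not apply to a rule that selects one bandwidth from a large grid. Our results concern estimation, and we make no claim about the power of the permutation test in DESC-U. Non-radial kernels and dependent curves are also outside their scope.

\begin{thebibliography}{99}
\bibitem[Arlot et~al.(2019)]{ACH} S.~Arlot, A.~Celisse and Z.~Harchaoui. A kernel multiple change-point algorithm via model selection. \emph{J. Mach. Learn. Res.}, 20(162):1--56, 2019.
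\bibitem[Aue et~al.(2018)]{ARS} A.~Aue, G.~Rice and O.~S\"onmez. Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B}, 80:509--529, 2018.
\bibitem[Berkes et~al.(2009)]{BGHK} I.~Berkes, R.~Gabrys, L.~Horv\'ath and P.~Kokoszka. Detecting changes in the mean of functional observations. \emph{J. R. Stat. Soc. B}, 71:927--946, 2009.
\bibitem[Boniece et~al.(2025)]{BHT} B.~C. Boniece, L.~Horv\'ath and L.~Trapani. On changepoint detection in functional data using empirical energy distance. \emph{J. Econometrics}, 250:106023, 2025.
\bibitem[Chakrabarty et~al.(2025)]{CCD} S.~Chakrabarty, A.~Chakraborty and S.~K. De. Consistent detection and estimation of multiple structural changes in functional data: unsupervised and supervised approaches. arXiv:2511.14353, 2025.
\bibitem[Cs\"org\H{o} and Horv\'ath(1997)]{CH} M.~Cs\"org\H{o} and L.~Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.
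\bibitem[Fan(1991)]{Fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.
\bibitem[Fournier and Guillin(2015)]{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.
\bibitem[Garreau and Arlot(2018)]{GA} D.~Garreau and S.~Arlot. Consistent change-point detection with kernels. \emph{Electron. J. Stat.}, 12:4440--4486, 2018.
\bibitem[Gretton et~al.(2012)]{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.
\bibitem[Lei(2020)]{Lei} J.~Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli}, 26:767--798, 2020.
\bibitem[Li and Yuan(2019)]{LY} T.~Li and M.~Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302, 2019.
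\bibitem[MacWilliams and Sloane(1977)]{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem[Matteson and James(2014)]{MJ} D.~S. Matteson and N.~A. James. A nonparametric approach for multiple change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.}, 109:334--345, 2014.
\bibitem[Modeste and Dombry(2024)]{MD} T.~Modeste and C.~Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Pegoraro(2026)]{Peg} M.~Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715, 2026.
\bibitem[Petrov(1995)]{Petrov} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem[Pinelis(1994)]{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
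\bibitem[Schoenberg(1938)]{Sch} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841, 1938.
\bibitem[Schrab et~al.(2023)]{Schrab} A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj and A.~Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Smale and Zhou(2003)]{SZ} S.~Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1:17--41, 2003.
\bibitem[van der Vaart and van Zanten(2009)]{VZ} A.~W. van der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37:2655--2675, 2009.
\bibitem[Vayer and Gribonval(2023)]{VG} T.~Vayer and R.~Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{J. Mach. Learn. Res.}, 24, 2023.
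\bibitem[Venkatraman(1992)]{Ven} E.~S. Venkatraman. \emph{Consistency Results in Multiple Change-Point Problems}. PhD thesis, Stanford University, 1992.
\bibitem[Wendland(2005)]{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem[Wynne and Duncan(2022)]{WD} G.~Wynne and A.~B. Duncan. A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Ziegel et~al.(2024)]{ZGD} J.~Ziegel, D.~Ginsbourger and L.~D\"umbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \emph{Bernoulli}, 30:1441--1457, 2024.
\end{thebibliography}

\section*{Supplementary Material}
\section*{Proofs of Mathematical Results}
We use three elementary facts.

\smallskip\noindent
(F1) Replacing $(P,Q)$ by $((1-w)T+wP,\,(1-w)T+wQ)$, for a distribution $T\in\cP$ and $0<w\le1$, multiplies $W$ by $w$ and every $d_h$ by $w^2$. This is because both depend only on $P-Q$.

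\smallskip\noindent
(F2) There is a probability density $\psi$ on $\mathbb R$ in the Schwartz class whose Fourier transform $\widehat\psi$ is supported in $[-1,1]$. One may normalize $|\widehat\varphi|^2$ for a smooth nonzero $\varphi$ supported in $[-1/2,1/2]$. We fix such a $\psi$.

\smallskip\noindent
(F3) Let $D\ge1$, and let $\cC\subset\{0,1\}^D$ have at most $2^{0.47D}$ elements. Then a fraction of at least $0.04$ of the cube is at Hamming distance more than $D/10$ from $\cC$. Indeed, the binary entropy of $1/10$ is below $0.47$, so a ball of radius $D/10$ has at most $2^{0.47D}$ points, and $1-2^{-0.06D}\ge0.04$.

\subsection*{Proof of Lemma \ref{lem:window}}
Put $\eta=\eps R^{p-1}\in[L^{-s}/2,1]$ and $D=\lfloor\eta^{-1/s}\rfloor$. Then $D\ge1$ and $\eta^{-1/s}/2\le D\le2^{1/s}L$. Denote the endpoints of the window by $h_-=RL^{-s-1/2}$ and $h_+=R\sqrt L\eta^{1+1/s}$. We identify $\mathbb R^D$ with the span of $\phi_1,\ldots,\phi_D$.

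\smallskip\noindent\emph{Step 1: two distributions on the integers.}
For $b\in\{0,1\}$, let $\lambda_b$ give mass $2\psi(z)$ to each $z\in2\mathbb Z+b$. By Poisson summation,
\[
\widehat\lambda_b(\omega)=\sum_{l\in\mathbb Z}(-1)^{lb}\,\widehat\psi(\omega+\pi l).
\]
Only the term $l=0$ is present when $|\omega|\le1$. Hence $\lambda_0$ and $\lambda_1$ are probability measures, and $\widehat\lambda_b=\alpha+(-1)^b\beta$ for two functions $\alpha,\beta$ with $\beta=0$ on $[-1,1]$. Both measures have moments of all orders.

\smallskip\noindent\emph{Step 2: a code.}
Let $\cC^*$ be a maximal linear subspace of $\mathbb F_2^D$ whose nonzero elements all have weight greater than $D/10$. By maximality, the balls of radius $D/10$ around $\cC^*$ cover the cube, so $|\cC^*|\ge2^{0.53D}$. Its orthogonal complement $\cC$ therefore has at most $2^{0.47D}$ elements.

Given a random $B\in\{0,1\}^D$, draw $V_j\sim\lambda_{B_j}$ independently for $j\le D$. Put $\sigma=c_1R\eta/\sqrt D$, where $c_1\in(0,1]$ is chosen below. Let $P_0$ be the law of $\sigma V$ when $B$ is uniform on the cube, and let $Q_0$ be its law when $B$ is uniform on $\cC$. The parity vector of $V$ is $B$. Integrating the distance to the support of $Q_0$ and using (F3), we obtain
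\begin{equation}\label{eq:W0}
W(P_0,Q_0)\ge0.04\,\sigma\sqrt{D/10}\ge0.01\,c_1R\eta.
\end{equation}
Under both laws, $\E\|\sigma V\|_s^p\le C(D^s\sigma\sqrt D)^p\le CR^p$.

\smallskip\noindent\emph{Step 3: large bandwidths.}
The Fourier transform of the law of $V$ is
\[
\sum_{S\subset\{1,\ldots,D\}}\E\big[(-1)^{\sum_{j\in S}B_j}\big]\prod_{j\in S}\beta(\omega_j)\prod_{j\notin S}\alpha(\omega_j).
\]
The expectations for the two choices of $B$ differ only when the indicator vector of $S$ is a nonzero element of $\cC^*$. Then $|S|>D/10$, and the corresponding term vanishes unless $|\omega_j|>1$ for all $j\in S$. Thus $\widehat P_0(\omega)=\widehat Q_0(\omega)$ whenever $\|\omega\|^2\le D/(10\sigma^2)$.

Let $G$ be standard normal in $\mathbb R^D$, so that $\E e^{\|G\|^2/4}=2^{D/2}$. For $h\ge h_+$ we have $Dh^2/(10\sigma^2)\ge LD^2\eta^{2/s}/(10c_1^2)\ge L/(40c_1^2)$. Therefore
\[
d_h(P_0,Q_0)=\E\big|\widehat P_0(G/h)-\widehat Q_0(G/h)\big|^2\le4\,\PP\Big(\|G\|^2>\frac{L}{40c_1^2}\Big)\le4\cdot2^{D/2}e^{-L/(160c_1^2)}.
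\]
Since $D\le2^{1/s}L$, we can fix $c_1$, depending only on $s$, so that this is at most $4e^{-L}$.

\smallskip\noindent\emph{Step 4: small bandwidths.}
Let $J=\lceil2L\rceil$. Obtain $P_1$ and $Q_1$ from $P_0$ and $Q_0$ by filling the coordinates $D+1,\ldots,D+J$ with independent uniform signs multiplied by $h_-$. The Gaussian kernel factorizes over coordinates, so
\[
d_h(P_1,Q_1)=d_h(P_0,Q_0)\Big(\frac{1+e^{-2h_-^2/h^2}}2\Big)^J.
\]
For $h\le h_-$ this is at most $4e^{-J/2}\le4e^{-L}$. For $h\ge h_+$ the same bound follows from Step 3. By projection, $W(P_1,Q_1)\ge W(P_0,Q_0)$. The added coordinates contribute at most $h_-^2J(D+J)^{2s}\le CR^2$ to $\|x\|_s^2$. Hence the $p$th moment of $\|x\|_s$ under $P_1$ and $Q_1$ is at most $C_1R^p$ for some $C_1\ge1$ depending only on $(s,p)$.

\smallskip\noindent\emph{Step 5: dilution.}
Put $w=1/(C_1R^p)$, and mix $P_1$ and $Q_1$ as in (F1) with the point mass at $0$. The resulting $P$ and $Q$ belong to $\cP$ and satisfy the same bounds on $d_h$. By \eqref{eq:W0}, $W(P,Q)\ge cR^{1-p}\eta=c\,\eps$. \qed

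\subsection*{Proof of Theorem \ref{thm:modulus}}
Write $\HH_h$ for the reproducing kernel Hilbert space of $k_h$, on $\cH$ or on a coordinate subspace. We use the following standard properties. First, $|\int u\,d(P-Q)|\le\|u\|_{\HH_h}\sqrt{d_h(P,Q)}$. Second, the norm of a product of two functions of complementary sets of coordinates is the product of their norms. Third, for every finitely supported multi-index $\nu$, the function
\[
e_\nu(x)=e^{-\|x\|^2/(2h^2)}\prod_j\frac{(x_j/h)^{\nu_j}}{\sqrt{\nu_j!}}
\]
has norm at most one, because $k_h(x,y)=\sum_\nu e_\nu(x)e_\nu(y)$; see also \citet{WD}. Finally, on $\mathbb R^\ell$ the space $\HH_h$ consists of the continuous square integrable $u$ for which
\begin{equation}\label{eq:fourier}
\|u\|_{\HH_h}^2=(2\pi h^2)^{-\ell/2}\,(2\pi)^{-\ell}\int|\widehat u(\omega)|^2e^{h^2\|\omega\|^2/2}\,d\omega
\end{equation}
is finite, where $\widehat u(\omega)=\int e^{-i\langle\omega,x\rangle}u(x)\,dx$ \citep[Theorem 10.12]{Wen}. The spectrum of a function means the support of its distributional Fourier transform.

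\begin{supplemma}\label{lem:cutoff}
Let $L\ge1$ and $\ell=\lfloor L\rfloor$. There are functions $\chi_h:\cH\to[0,1]$, $h>0$, with the following properties.\\
(i) $\chi_h(x)$ is nondecreasing in $h$.\\
(ii) If $\|x\|_s\le hL^{s+1/2}$, then $1-\chi_h(x)\le e^{-L}$.\\
(iii) If $g$ is a bounded continuous function of $(x_1,\ldots,x_\ell)$ with spectrum in $\{\|\omega\|\le\sqrt L/h\}$, then $\|g\chi_h\|_{\HH_h}\le e^{CL}\|g\|_\infty$.
\end{supplemma}

\begin{proof}
Put $w_j=1+(j/L)^{2s}$, and let $\cA$ be the set of finitely supported multi-indices $\nu$ with $\prod_jw_j^{\nu_j}\le e^{2L}$. Given $x$, let $N_1,N_2,\ldots$ be independent Poisson variables, with means $x_j^2/(8h^2)$ for $j\le\ell$ and $x_j^2/(2h^2)$ for $j>\ell$. The means are summable, so $N=(N_j)$ is finitely supported almost surely. Define
\[
\chi_h(x)=\PP(N\in\cA).
\]
Property (i) holds because the means decrease in $h$ and $\cA$ is closed under decreasing coordinates. If $\|x\|_s\le hL^{s+1/2}$, then
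\[
\E\prod_jw_j^{N_j}=\exp\Big\{\sum_j(w_j-1)\E N_j\Big\}\le\exp\Big\{\frac{\|x\|_s^2}{2h^2L^{2s}}\Big\}\le e^{L},
\]
and (ii) follows from Markov's inequality.

For (iii), we first bound the size of $\cA$:
\[
|\cA|\le e^{2L/s}\sum_\nu\prod_jw_j^{-\nu_j/s}=e^{2L/s}\prod_j\big(1-w_j^{-1/s}\big)^{-1}\le\exp\Big\{\frac{2L}s+L\int_0^\infty-\log\big(1-(1+t^{2s})^{-1/s}\big)\,dt\Big\}.
\]
The last step uses that the integrand is decreasing. It has a logarithmic singularity at $0$ and is $O(t^{-2})$ at infinity, so $|\cA|\le e^{CL}$. It now suffices to bound the norm of $g(x)\PP(N=\nu)$ for a single $\nu$.

Write $\PP(N=\nu)=u(x_1,\ldots,x_\ell)\,v(x_{\ell+1},\ldots)$. We have the identity
\[
\prod_je^{-x_j^2/(2h^2)}\frac{\{x_j^2/(2h^2)\}^{\nu_j}}{\nu_j!}=e_{2\nu}(x)\prod_j\Big\{4^{-\nu_j}\binom{2\nu_j}{\nu_j}\Big\}^{1/2},
\]
in which the last product is at most one. Applying it with bandwidth $h$ to $v$ and with bandwidth $2h$ to $u$ gives $\|v\|_{\HH_h}\le1$ and $\|u\|_{\HH_{2h}}\le1$.

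Decompose $u=\sum_{t\ge0}u_t$, where $\widehat u_t$ is the restriction of $\widehat u$ to $\{t\le h\|\omega\|<t+1\}$. By \eqref{eq:fourier} with bandwidth $2h$ and Plancherel's identity, $\|u_t\|_{L^2}\le(8\pi h^2)^{\ell/4}e^{-t^2}$. The spectrum of $gu_t$ lies in $\{h\|\omega\|\le t+1+\sqrt L\}$, and $(t+1+\sqrt L)^2\le2t^2+8L$. So \eqref{eq:fourier} with bandwidth $h$ gives
\[
\|gu_t\|_{\HH_h}\le(2\pi h^2)^{-\ell/4}e^{t^2/2+2L}\|g\|_\infty\|u_t\|_{L^2}\le2^{\ell/2}e^{2L}e^{-t^2/2}\|g\|_\infty.
\]
Summing over $t$, we get $\|guv\|_{\HH_h}\le\|gu\|_{\HH_h}\le e^{4L}\|g\|_\infty$. Summing over $\nu\in\cA$ proves (iii).
\end{proof}

\noindent\emph{(a)} Put $\eps=2\Psi_\mu(L)$. Then $\eps\ge L^{-s}$ and the condition in \eqref{eq:Psi} holds for $\eps$. Since $W\le2$ on $\cP$, we may assume that $\eps\le1$.

\smallskip\noindent\emph{Step 1: choice of bandwidths.}
Set $r_1=1$, and write $\eta_i=\eps r_i^{p-1}$. As long as $\eta_i\le1$, the window $I_{L,\eps}(r_i)$ has $\mu$-measure at least $e^{-L}$. It therefore contains a point $h_i$ with
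\begin{equation}\label{eq:hi}
d_{h_i}(P,Q)\le e^Ld_\mu(P,Q).
\end{equation}
Set $r_{i+1}=2h_iL^{s+1/2}$. By \eqref{eq:window}, $r_{i+1}\ge2r_i$ and the $h_i$ are increasing. Let $m$ be the first index with $\eta_{m+1}>1$. Since $2^{m-1}\le r_m\le1/\eps\le L^s$, we have $m\le1+s\log_2L$.

\smallskip\noindent\emph{Step 2: smoothing.}
Let $f$ be $1$-Lipschitz with $f(0)=0$. Truncating $f$ at $\pm L^s$ changes $f(x)$ by at most $\|x\|^2L^{-s}$, and so changes $\int f\,d(P-Q)$ by at most $2\eps$. We may thus assume that $|f|\le L^s$.

For $i\le m$, put $D_i=\lfloor\eta_i^{-1/s}\rfloor\in[1,\lfloor L\rfloor]$ and $\sigma_i=h_i\sqrt{D_i/L}$. With $U_1,U_2,\ldots$ independent with density $\psi$, define
\[
g_i(x)=\E f\Big(\sum_{j\le D_i}(x_j+\sigma_iU_j)\phi_j\Big),
\]
and let $g_{m+1}=0$. Then $|g_i|\le L^s$. For $i\le m$, the spectrum of $g_i$ lies in the ball of radius $\sqrt{D_i}/\sigma_i=\sqrt L/h_i$, and
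\[
|f(x)-g_i(x)|\le(D_i+1)^{-s}\|x\|_s+C\sigma_i\sqrt{D_i}.
\]
The right endpoint of the window gives $\sigma_i\sqrt{D_i}=h_iD_i/\sqrt L\le r_i\eta_i$. Consequently
\begin{equation}\label{eq:gi}
|f(x)-g_i(x)|\le C\eps\,r_i^{p-1}\big(\|x\|_s+r_i\big).
\end{equation}
This also holds for $i=m+1$, because $|f(x)|\le\|x\|_s$ and $\eta_{m+1}>1$.

\smallskip\noindent\emph{Step 3: gluing.}
Abbreviate $\chi_{h_i}$ to $\chi_i$, and put $\chi_0=0$ and $\chi_{m+1}=1$. Define
\[
u=\sum_{i=1}^{m+1}(\chi_i-\chi_{i-1})\,g_i=\sum_{i=1}^m\chi_i\,(g_i-g_{i+1}).
\]
Since the $h_i$ increase, the spectrum of $g_i-g_{i+1}$ lies in the ball of radius $\sqrt L/h_i$. The second expression for $u$, Lemma \ref{lem:cutoff}(iii) and \eqref{eq:hi} give
\begin{equation}\label{eq:u}
\Big|\int u\,d(P-Q)\Big|\le2L^se^{CL}\sum_{i=1}^m\sqrt{d_{h_i}(P,Q)}\le e^{CL}\sqrt{d_\mu(P,Q)}.
\end{equation}

By Lemma \ref{lem:cutoff}(i), the first expression for $u$ is a convex combination of the $g_i$. Fix $x$ with $r=\max\{1,\|x\|_s\}<\infty$, and let $i^*$ be the largest $i\le m+1$ with $r_i\le2r$. For $i\le i^*$, \eqref{eq:gi} gives $|f(x)-g_i(x)|\le C\eps r^p$. If $i^*\le m$, then $\|x\|_s\le r_{i^*+1}/2=h_{i^*}L^{s+1/2}$. By Lemma \ref{lem:cutoff}(ii), the indices $i>i^*$ then have total weight $1-\chi_{i^*}(x)\le e^{-L}$. In either case,
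\[
|f(x)-u(x)|\le C\eps r^p+2L^se^{-L}\le C\eps\big(1+\|x\|_s^p\big),
\]
where we used $L^se^{-L}\le CL^{-s}\le C\eps$. Integrate this against $P$ and $Q$, add \eqref{eq:u}, and take the supremum over $f$. This proves (a).

\smallskip\noindent\emph{(b)} Put $\eps=\Psi_\mu(L)/2\ge L^{-s}/2$. The condition in \eqref{eq:Psi} fails for $\eps$, so there is $R\ge1$ with $\eps R^{p-1}\le1$ and $\mu(I_{L,\eps}(R))<e^{-L}$. Take $P$ and $Q$ from Lemma \ref{lem:window}. Since $d_h\le4$ for every $h$, we have $d_\mu(P,Q)\le4e^{-L}+4\mu(I_{L,\eps}(R))\le8e^{-L}$. \qed

\subsection*{Proof of Lemma \ref{lem:values}}
\emph{(a)} The case $L=1$ is trivial, so let $L>1$. For $L^{-s}<\eps\le1$, put
\[
\theta=\eps L^s>1,\qquad t=\theta R^{p-1},\qquad T(h)=\theta\,(hL^{s+1/2})^{p-1}.
\]
The range of $R$ in \eqref{eq:Psi} corresponds to $t\in[\theta,L^s]$. Moreover,
\[
h\in I_{L,\eps}(R)\iff R\le hL^{s+1/2}\le R\,t^{1+1/s}\iff t\le T(h)\le t^q.
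\]
So one bandwidth $h$ lies in exactly those windows for which $t\in[T(h)^{1/q},T(h)]$. On the scale $\log\log t$, it covers a length of at most $\log q$. If $m$ bandwidths meet all the windows, then $m\log q\ge\log\log L^s-\log\log\theta$. This means that $\theta^{q^m}\ge L^s$, or $\eps\ge L^{-s(1-q^{-m})}$, which proves the lower bound.

For $\theta=L^{s/q^m}$, the bandwidths \eqref{eq:besth} have $T(h_i)=\theta^{q^i}$. The intervals $[\theta^{q^{i-1}},\theta^{q^i}]$, $i\le m$, cover $[\theta,L^s]$. Hence each window has measure at least $1/m\ge e^{-L}$, and equality follows.

\smallskip\noindent\emph{(b)} Let $L^{-s}\le\eps\le1$. Since $p\ge2$, the values of $R$ in \eqref{eq:Psi} are at most $L^s$. So every window has its left endpoint in $[L^{-s-1/2},L^{-1/2}]$. Its right endpoint is at least $\sqrt L\eps^{1+1/s}$, with equality for $R=1$. The ratio of the endpoints is at least $(\eps L^s)^{1+1/s}$.

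For a fixed $\mu$, choose $0<h'\le h''$ with $\mu([h',h''])>0$. For $\eps=(h''/\sqrt L)^{s/(s+1)}$ and large $L$, every window contains $[h',h'']$. This gives the general upper bound. For the Gaussian kernel $k_h$, the window with $R=1$ must contain $h$, so
\begin{equation}\label{eq:gauss}
\Psi_\mu(L)\ge\min\big\{1,(h/\sqrt L)^{s/(s+1)}\big\}.
\end{equation}

For the inverse quadratic kernel, $h^{-2}$ is standard exponential under $\mu$, so $\mu((0,h])=e^{-1/h^2}$. The window with $R=1$ must reach $L^{-1/2}$, which forces $\eps\ge L^{-s/(s+1)}$. For $\eps=(2/L)^{s/(s+1)}$, every window contains $[L^{-1/2},2L^{-1/2}]$, whose measure is $e^{-L/4}-e^{-L}\ge e^{-L}$.

For the Laplace kernel, $\mu$ is the law of $b|G|$ with $G$ standard normal, because $\E e^{-y^2/(2G^2)}=e^{-|y|}$. For $\eps=2L^{-s}$, every window contains an interval $[h,2h]$ with $L^{-s-1/2}\le h\le L^{-1/2}$. The density of $\mu$ is bounded below near $0$, so this interval has measure at least $e^{-L}$ for large $L$. \qed

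\subsection*{Proof of Theorem \ref{thm:fail}}
We first fix notation that is also used for Theorem \ref{thm:upper}. Write $k$ for the kernel, $d$ for its squared MMD, and $\Phi(x)=k(\cdot,x)$ for its feature map, which has norm one. Put $M_i=\E\Phi(Z_i)$ and $\xi_i=\Phi(Z_i)-M_i$, so that $\|\xi_i\|\le2$. For a segment $(a,b]$,
\begin{equation}\label{eq:S}
\rho_{a,b}(t)=\frac{\|S(t)\|^2}{(t-a)(b-t)},\qquad\text{where }\ S(t)=\frac{b-t}{b-a}\sum_{a<i\le t}\Phi(Z_i)-\frac{t-a}{b-a}\sum_{t<i\le b}\Phi(Z_i).
\end{equation}
For $a\le t-\ell<t+\ell\le b$, we have
\begin{equation}\label{eq:second}
S(t+\ell)-2S(t)+S(t-\ell)=\sum_{t<i\le t+\ell}\Phi(Z_i)-\sum_{t-\ell<i\le t}\Phi(Z_i).
\end{equation}
The oracle versions $S^*$ and $\rho^*_{a,b}$ are obtained by replacing $\Phi(Z_i)$ with $M_i$ in \eqref{eq:S}.

\smallskip\noindent\emph{(a)} Let $h_0=2^{-s}$, and let $T$ be uniform on the three points $0$, $h_0\phi_1$ and $h_0(\phi_1+\sqrt3\phi_2)/2$. These points are at mutual distance $h_0$, and $T\in\cP$. Take $P$ and $Q$ from Theorem \ref{thm:modulus}(b) with $L=2\log n$, and put
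\[
F_1=0.9\,T+0.1\,P,\qquad F_2=0.9\,T+0.1\,Q.
\]
By (F1), $W(F_1,F_2)\ge c\Psi_{\mu_n}(2\log n)$ and $d(F_1,F_2)\le n^{-2}$.

\smallskip\noindent\emph{Step 1: central cuts have small scores.}
Put $v=1-k(0,h_0\phi_1)$. The quantity $1-k(0,x)$ is an increasing concave function of $\|x\|^2$ that vanishes at $0$. Hence $v\ge h_0^2\{1-k(0,\phi_1)\}$, so $nv\to\infty$ by Assumption \ref{as:flat}. For the same reason,
\[
\E\|\xi_i\|^2\le\E\|\Phi(Z_i)-\Phi(0)\|^2\le2v\,\E\max\{1,\|Z_i\|^2/h_0^2\}\le Cv.
\]
Doob's inequality gives $\max_t\|\sum_{i\le t}\xi_i\|^2=O_P(nv)$. Also, $\rho^*_{a,b}(t)\le d(F_1,F_2)=o(v/n)$ for all $a<t<b$. By \eqref{eq:S}, for each fixed $\beta>0$,
\begin{equation}\label{eq:central}
\max\big\{\rho_{a,b}(t):\ t-a\ge\beta n,\ b-t\ge\beta n\big\}=O_P(v/n).
\end{equation}

\smallskip\noindent\emph{Step 2: the first cut.}
This step is the familiar boundary effect of standardized CUSUM statistics; see \citet{CH}. Define
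\[
Y_i=\frac{\langle\xi_i,\Phi(h_0\phi_1)-\Phi(0)\rangle}{2v}.
\]
Then $\sqrt{2v}\,Y_i$ is the coordinate of $\xi_i$ along a unit vector. So the $Y_i$ are independent and centered, with $\E Y_i^2\le C$ and $|Y_i|\le\sqrt{2/v}=o(\sqrt n)$. The events $Z_i=0$ and $Z_i=h_0\phi_1$ have probability at least $0.3$ each, and the values of $Y_i$ on them differ by $1$. In particular, $\E Y_i^2\ge0.09$.

Take any subsequence along which the variances before and after the change converge. By the functional central limit theorem under the Lindeberg condition, $n^{-1/2}\sum_{i\le nx}Y_i$ converges weakly to a continuous process $B(x)$, $x\in[0,1]$. On $[0,\gamma]$, this process is a positive multiple of Brownian motion. Uniformly in $t$,
\[
\sqrt{\frac{n\rho_{0,n}(t)}{v}}\ge\sqrt{\frac{n}{t(n-t)}}\,\Big|\sum_{i\le t}Y_i-\frac tn\sum_{i\le n}Y_i\Big|-o(1).
\]
For each $\beta>0$, all integers in $[\beta n,n/2]$ are eventually admissible. The maximum of the right side over them converges in law to $\sup_{\beta\le x\le1/2}|B(x)-xB(1)|/\sqrt{x(1-x)}$. This supremum tends to infinity almost surely as $\beta\downarrow0$, by the law of the iterated logarithm at $0$. Hence $n\rho_{0,n}(\widehat\tau_1)/v\to\infty$ in probability along the subsequence, and therefore along the whole sequence. Comparison with \eqref{eq:central} proves \eqref{eq:fail} for $K=1$.

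\smallskip\noindent\emph{Step 3: the later cuts.}
Suppose that \eqref{eq:fail} holds for $K$, and let $\widehat\rho$ be the value of $\rho$ at which the $(K+1)$th cut is made. We claim that $n\widehat\rho/v\to\infty$ in probability. This implies \eqref{eq:fail} for $K+1$. Indeed, with probability tending to one, a cut in $[2\beta n,(1-2\beta)n]$ would be at distance at least $\beta n$ from both ends of its segment, so \eqref{eq:central} would apply to it.

To prove the claim, fix $A>0$ and $0<\beta<\min\{\gamma,1-\gamma\}$. We bound the probability of the event that $\widehat\tau_1\le\beta n$ and $n\widehat\rho/v\le A$. After $K$ cuts, one of the segments inside $(0,\widehat\tau_1]$ has length $N\ge\widehat\tau_1/K\ge n\delta_n/K$. Let $\ell$ be the power of two with $N/16<\ell\le N/8$. The middle half of this segment contains three points $(j-1)\ell$, $j\ell$ and $(j+1)\ell$, with $j\le16K$ an integer. They are admissible for large $n$. Put
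\[
\Delta_{j,\ell}=\sum_{j\ell<i\le(j+1)\ell}Y_i-\sum_{(j-1)\ell<i\le j\ell}Y_i.
\]
All the observations involved have law $F_1$. By \eqref{eq:second}, $\|S\|\ge\sqrt{2v}\,|\Delta_{j,\ell}|/4$ at one of the three points. Thus $\widehat\rho\ge v\Delta_{j,\ell}^2/(2N^2)\ge v\Delta_{j,\ell}^2/(512\ell^2)$, and on our event $|\Delta_{j,\ell}|\le\ell\sqrt{512A/n}$.

Each $\pm Y_i$ gives probability at most $0.7$ to any interval of length $1/2$. By the Kolmogorov--Rogozin inequality \citep{Petrov}, a sum of $2\ell$ independent variables with this property gives probability at most $C/\sqrt\ell$ to any such interval. Hence $\PP(|\Delta_{j,\ell}|\le y)\le C(1+y)/\sqrt\ell$ for fixed $j$ and $\ell$. A union bound over $j\le16K$ and the powers of two in $[n\delta_n/(16K),\beta n]$ shows that our event has probability at most
\[
C_{K,A}\big\{(n\delta_n)^{-1/2}+\sqrt\beta\big\}.
\]
The same bound holds with $n-\widehat\tau_1$ in place of $\widehat\tau_1$, by reversing time. By Step 2, $\min\{\widehat\tau_1,n-\widehat\tau_1\}\le\beta n$ with probability tending to one. Letting $n\to\infty$ and then $\beta\downarrow0$ proves the claim.

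\smallskip\noindent\emph{(b)} Use the distributions constructed in (a) for the fixed kernel $k_{h_0}$. By \eqref{eq:gauss}, $W(F_1,F_2)\ge c(\log n)^{-s/(2s+2)}$. With probability tending to one, each of the three atoms of $T$ is observed at least $0.29n$ times. Then at least $3(0.29n)^2>n^2/4$ of the $\binom n2$ distances equal $h_0$, so the median is $h_0$. On this event the algorithm coincides with the one that uses $k_{h_0}$, and (a) applies. \qed

\subsection*{Proof of Theorem \ref{thm:all}}
Let $D=\lceil7\log_2n\rceil$, so that $n^3\le2^{0.47D}$. Let $F_1$ be uniform on the cube $\{0,D^{-s-1/2}\}^D$ in the first $D$ coordinates. Draw $n^3$ independent points from $F_1$, and let $F_2$ be their empirical distribution. Both laws belong to $\cP$. By (F3), every realization of $F_2$ satisfies $W(F_1,F_2)\ge0.04\,D^{-s}/\sqrt{10}$.

An observation from $F_2$ is obtained by choosing one of the $n^3$ indices at random. With probability at least $1-1/n$, no index is chosen twice. Conditionally on this, and after averaging over $F_2$, the whole sample has law $F_1^{\otimes n}$ for either value of $\gamma$. Under $F_1^{\otimes n}$, one of the events $|\widehat\gamma-1/3|\ge1/6$ and $|\widehat\gamma-2/3|\ge1/6$ has probability at least $1/2$. For the corresponding $\gamma$, the error probability averaged over $F_2$ is at least $1/2-1/n$. The same is then true for some realization of $F_2$. \qed

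\subsection*{Proof of Theorem \ref{thm:upper}}
Let $C_0\ge1$ be the constant in Theorem \ref{thm:modulus}(a), and put $L=\log n/\{40(C_0+s)\}$, which is at least $1$ for large $n$. If $W(F_j,F_{j+1})\ge2C_0\Psi_\mu(L)$, then
\begin{equation}\label{eq:kappa}
\sqrt{d_\mu(F_j,F_{j+1})}\ge e^{-C_0L}L^{-s}\ge n^{-1/40}.
\end{equation}
This fixes $c$ and $C$ in the theorem. From now on, implied constants may depend on the breakfractions, but not on the kernel or the $F_j$. Choose $\lambda>0$ with $\tau_{j+1}-\tau_j\ge\lambda n$ for all $j$ and all large $n$, and put $\eta=n^{-1/12}$.

For independent centered vectors in a Hilbert space with $\|\xi_i\|\le2$, Theorem 3.5 of \citet{Pin} gives $\PP(\max_{t\le n}\|\sum_{i\le t}\xi_i\|\ge y)\le2e^{-y^2/(8n)}$. We work on the event that this maximum is at most $n^{3/5}$, which has the stated probability.

Suppose that $0\le K<K_0$ cuts have been made, and that they lie within $n\eta$ of $K$ different true changepoints. Call these changepoints found and the others unfound. We show that the next cut lies within $n\eta$ of an unfound changepoint, which proves the theorem by induction.

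Let $(a,b]$ be a current segment, and drop the subscripts of $\rho$ and $\rho^*$. For large $n$, we have $b-a\ge\lambda n/2$. A found changepoint in $(a,b)$ is within $n\eta$ of $a$ or $b$, while an unfound one is at distance at least $\lambda n/2$ from both. By \eqref{eq:S}, $\|S(t)-S^*(t)\|$ is at most $2n^{3/5}$, and it is also at most $4(t-a)(b-t)/(b-a)$. Multiplying the two bounds gives
\begin{equation}\label{eq:zeta}
\max_{a<t<b}\big|\sqrt{\rho(t)}-\sqrt{\rho^*(t)}\big|\le\zeta:=4\lambda^{-1/2}n^{-1/5}.
\end{equation}

\smallskip\noindent\emph{Segments without an unfound changepoint.}
Here $M_i$ equals a fixed vector $M$ for all but $2n\eta$ indices. The quantity $\rho^*(t)$ is the between-group variance of $(M_i)_{a<i\le b}$ for the two groups separated by $t$. It is therefore at most $(b-a)^{-1}\sum_{a<i\le b}\|M_i-M\|^2=O(\eta)$. By \eqref{eq:zeta}, $\max_t\rho(t)=O(\eta)$.

\smallskip\noindent\emph{Segments with an unfound changepoint.}
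Let $G=\max_{a<t<b}\rho^*(t)$. Apply the oracle version of \eqref{eq:second} at an unfound changepoint with $\ell=\lfloor\lambda n/2\rfloor$. By \eqref{eq:kappa}, $\max_t\|S^*(t)\|\ge\ell n^{-1/40}/4$. Hence $\sqrt G\ge\lambda n^{-1/40}/5$ for large $n$. In particular, $\eta=o(G)$ and $\zeta=o(\sqrt G)$.

We next need a quantitative form of the convexity property in Lemma 4.2 of \citet{CCD}; for the scalar case see \citet{Ven}. Call $a$, $b$ and the true changepoints between them knots. Between consecutive knots $t_1<t_2$, the function $S^*$ is affine. So
\[
t\longmapsto G\,(t-a)(b-t)-G\,(t-t_1)(t_2-t)-\|S^*(t)\|^2
\]
is concave on $[t_1,t_2]$. It is nonnegative at both ends by the definition of $G$, and hence throughout. Writing $\operatorname{dist}(t)$ for the distance from $t$ to the nearest knot, we obtain
\begin{equation}\label{eq:margin}
G-\rho^*(t)\ge4G\operatorname{dist}(t)^2/n^2.
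\end{equation}
In addition, $\rho^*(t)\le4\min\{t-a,b-t\}/(b-a)$, so
\begin{equation}\label{eq:ends}
\rho^*(t)=O(\eta)=o(G)\quad\text{if $t$ is within $2n\eta$ of $a$ or $b$.}
\end{equation}
By \eqref{eq:margin} and \eqref{eq:ends}, $\rho^*$ attains its maximum at an unfound changepoint. This point is admissible for large $n$, since $\delta_n\to0$. By \eqref{eq:zeta}, any best admissible point $\widehat t$ of the segment then satisfies
\[
\sqrt{\rho(\widehat t)}\ge\sqrt G-\zeta\qquad\text{and}\qquad\sqrt{\rho^*(\widehat t)}\ge\sqrt G-2\zeta.
\]
Thus $G-\rho^*(\widehat t)\le4\zeta\sqrt G$, and \eqref{eq:margin} gives $\operatorname{dist}(\widehat t)\le n(\zeta/\sqrt G)^{1/2}=O(n^{1-7/80})$. This is at most $n\eta$ for large $n$. By \eqref{eq:ends}, $\widehat t$ is not within $2n\eta$ of $a$ or $b$. Its nearest knot is therefore an unfound changepoint.

Since $K<K_0$, a segment of the second kind exists. Its best value of $\rho$ is at least $G/4$, which exceeds the $O(\eta)$ values of all segments of the first kind for large $n$. So the next cut is made in a segment of the second kind, within $n\eta$ of an unfound changepoint. In fact the distance is $o(n\eta)$, so replacing $\tau_j$ by $n\gamma^{(j)}$ does not affect the bound. Faithfulness follows because the output for $K$ consists of the first $K$ cuts. \qed

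\subsection*{Proof of Theorem \ref{thm:m}}
The exponent $s(1-q^{-m})$ lies in $(0,s)$. So multiplying $L$ by a constant changes $L^{-s(1-q^{-m})}$ by a factor that is bounded above and below uniformly in $m$.

\smallskip\noindent\emph{(a)} Let $L=c\log n$ with $c$ from Theorem \ref{thm:upper}. If $m\le e^L$, use the bandwidths \eqref{eq:besth}, which are at most $L^{-1/2}\le1$ for large $n$. Lemma \ref{lem:values}(a) and Theorem \ref{thm:upper} give the claim. If $m>e^L$, use the same construction with $\lfloor e^L\rfloor$ bandwidths. Since $q^{\lfloor e^L\rfloor}\ge\log L$, it has $\Psi_\mu(L)\le e^sL^{-s}\le C\eps_{n,m}$.

\smallskip\noindent\emph{(b)} By Lemma \ref{lem:values}(a), $\Psi_{\mu_n}(2\log n)\ge2^{-s}\eps_{n,m}$. The distributions in Theorem \ref{thm:fail}(a) violate Definition \ref{def:res} with $K_0=1$ and any $K$.

\smallskip\noindent\emph{(c)} We have $\eps_{n,m}(\log n)^s=\exp(s\,q^{-m}\log\log n)$. This ratio is bounded if and only if $m\ge\log\log\log n/\log q-O(1)$. If it is bounded, (a) applies. Otherwise it tends to infinity along a subsequence. Along that subsequence, the changes used in (b) eventually exceed any given multiple of $(\log n)^{-s}$, while \eqref{eq:fail} holds. So DESC-S is not faithful at any resolution of this order. \qed

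\end{document}
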